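# Exact Sign-Flip Tests at the Gaussian Minimax Rate for General Designs and Errors without Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global null hypothesis in linear regression with sign-symmetric errors. Guo and Toulis (2023) proved that a finite-sample valid sign-flip test is minimax optimal when the design is Gaussian, the errors are i.i.d. with four moments, and $p=o(n^{1/2-\delta})$. We construct a sign-flip test that is minimax optimal for every fixed design of small leverage, under heteroskedastic errors that need not have any moments. The test needs no knowledge of the error law and runs in polynomial time. Its detection radius is that of the Gaussian model, including the dependence on the error probabilities. For a design of rank $r$ and errors with tail index $\gamma\in[0,1]$, the maximum leverage may be of order $\max\{\gamma,1/\log r\}$. This threshold cannot be improved by any test. For random designs, a small-ball condition suffices for the optimal radius $\sqrt{p^{1/2}/n}$. This holds for all $p=o(n)$ if the errors have some positive moment, and for $p\log(2p)=o(n)$ otherwise.

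## 1 Introduction

We work with the linear model

$$y=X\beta+\varepsilon, \tag{1}$$

with outcomes $y\in\mathbb R^n$, design $X\in\mathbb R^{n\times p}$ and errors $\varepsilon\in\mathbb R^n$. The hypothesis of interest is the global null, $H_0:\beta=0$.

If the errors are sign symmetric, flipping the signs of the outcomes turns any statistic into a test that is valid in finite samples. Validity requires neither moments nor a model for $X$. The optimality theory is much narrower. Guo and Toulis (2023, Theorem 6) obtain the minimax radius $\sqrt{p^{1/2}/n}$ only for a Gaussian design, i.i.d. errors with four moments, and $p=o(n^{1/2-\delta})$. These conditions exclude the heavy tails and multicollinearity that motivate such tests. We ask when an exact test can be optimal without them.

### 1.1 Overview of Approach and Results

Let the columns of $U$ be an orthonormal basis of the column space of $X$. Write $r$ for the rank and $h$ for the maximum leverage.

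The least squares statistic $\|U^\top y\|$ can be dominated by a few large errors. Discarding the largest outcomes does not resolve this for a general design, because they may carry all the information about some direction of $\beta$. We therefore trim each direction separately. We replace $U$ by a nearby matrix $Z$ whose rows at the $k$ largest outcomes have low rank, simultaneously for all $k$. Under the alternative, the ranking of the outcomes depends on the signal. A random perturbation of their magnitudes controls the resulting selection bias.

The test is valid under sign symmetry alone (Theorem 1). Our results on its power are as follows.

1. With no further assumption on the errors, the Type II error obeys an exponential bound governed by $r$ order statistics of $|\varepsilon|$ (Theorem 2).
2. For independent errors with scale $\sigma$ and tail index $\gamma\geq0$, the Type II error is of order $e^{-L}$ once $\|X\beta\|^2\gtrsim\sigma^2(\sqrt{rL}+L)$. The only design conditions are $hL\lesssim1$ and $h\lesssim\max\{\gamma,1/\log r\}$ (Theorem 3).
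3. The radius $\sqrt{p^{1/2}/n}$ holds for random designs with no covariate moments (Theorem 4). For example, it holds for Cauchy covariates and Cauchy errors whenever $p=o(n)$.
4. The radius in item 2 is optimal for each design. The leverage conditions are necessary in the worst case over designs (Theorem 5 and its remarks).

### 1.2 Related Work

The closest work is Guo and Toulis (2023), whose symmetry assumption and notion of optimality we use. For fixed designs, their Theorem 4 requires finite variances and a condition that implies $ph\to0$. Its squared radius is linear in $p$ and grows with the fourth power of the condition number. Their exponential bound, Theorem 3, requires sub-Gaussian errors. With our statistic, $h\to0$ suffices in their setting, $p$ becomes $\sqrt p$, and the condition number factor disappears.

Dobriban (2022) develops a general consistency theory for randomization tests that allows heavy-tailed noise. Kim et al. (2022) prove minimax optimality of permutation tests in two-sample and independence problems. Wen et al. (2022) give an exact test for a single coefficient under exchangeable errors, with power guarantees that require more than one moment.

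**Analytical tests.** Under Gaussian errors, the minimax rates are due to Baraud (2002) for fixed designs and Ingster et al. (2010) for random designs. Rank-based global tests tolerate heavy-tailed errors and allow $p>n$; see Feng et al. (2013) and Zhao and Yuan (2026). Their theory is asymptotic, and assumes i.i.d. errors with a regular density and covariates with a factor structure and finite moments.

**Robust estimation.** The condition $h\to0$ goes back to Huber (1973). For symmetric errors without moments, d'Orsi et al. (2021) estimate $X\beta$ with squared error of order $r$ when the column space is well spread. They allow far more outliers than we do. A test based on that bound, however, has squared radius of order $r$ rather than $\sqrt r$.

**Sources of the techniques.** Lemma 1 is a version of the low-rank approximation results of Dewilde and van der Veen (1993) and van der Veen (1996), and is related to the distance formula of Arveson (1975). We include a direct proof. Adding noise before a data-driven selection is an idea from selective inference (Tian and Taylor, 2018). The row weights used for random designs are due to Cohen et al. (2015).

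## 2 Testing the Global Null Hypothesis

### 2.1 An Exact Test

Let $\mathcal G$ be the group of $n\times n$ diagonal sign matrices.

**Assumption 1 (Symmetry).** Given $X$, the vectors $\varepsilon$ and $g\varepsilon$ have the same law for every $g\in\mathcal G$.

Let $U\in\mathbb R^{n\times r}$, $r\ge1$, have orthonormal columns and depend only on $X$. By default its columns span the column space of $X$, but Theorems 1–3 allow any choice. Write $u_i^\top$ for its rows, $P=UU^\top$ and $h=\max_i\|u_i\|^2$. For matrices, $\|\cdot\|$ is the spectral norm, and a subscript $S\subset[n]$ selects rows. Define

$$d(S)=\text{the number of singular values of }U_S\text{ that are at least }1/8.$$

**Lemma 1.** *Fix an ordering of $[n]$, and let $S_k$ consist of its first $k$ elements. There is a matrix $Z\in\mathbb R^{n\times r}$ such that*

$$\|Z-U\|\le1/8\qquad\text{and}\qquad \operatorname{rank}(Z_{S_k})\le d(S_k)\quad\text{for all }k. \tag{2}$$

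The proof in Appendix C constructs $Z$ in $n$ steps of elementary linear algebra.

**Procedure 1: Sign-flip test with directional trimming.**

1. Draw $N_1,\dots,N_n$ i.i.d. from $\mathrm{Unif}(0,\pi)$. Set $\tau_i=e^{2N_i}|y_i|$ and $\tilde y_i=y_i\sin N_i$.
2. Order the observations by decreasing $\tau_i$, breaking ties by index. Compute $Z$ from Lemma 1.
3. Draw $G_1,\dots,G_R$ i.i.d. from $\mathrm{Unif}(\mathcal G)$ and compute
$$\mathrm{pval}=\frac1{R+1}\Big(1+\sum_{\ell=1}^R\mathbb I\big\{\|Z^\top G_\ell\tilde y\|\ge\|Z^\top\tilde y\|\big\}\Big).$$

The test is $\psi_\alpha=\mathbb I\{\mathrm{pval}\le\alpha\}$, where $\alpha\in(0,1)$. Throughout, $R$ is any integer with $\alpha(R+1)\ge1$.

**Theorem 1.** *Under Assumption 1 and $H_0$, we have $\mathbb E(\psi_\alpha\mid X)\le\alpha$.*

### 2.2 Power Analysis of Procedure 1

#### 2.2.1 Setup

Write $\mu=X\beta$ and $|\varepsilon|=(|\varepsilon_1|,\dots,|\varepsilon_n|)$. Let $\mathbb E_X$ denote expectation given $X$. We measure the noise by

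$$\sigma_j=\inf\big\{t\ge0: d(\{i:|\varepsilon_i|>t\})<j\big\},\qquad j=1,\dots,r.$$

These are order statistics of $|\varepsilon|$, with $\sigma_1\ge\dots\ge\sigma_r$. For $t\ge0$, they satisfy

$$\#\{j:\sigma_j>t\}=d(\{i:|\varepsilon_i|>t\}). \tag{3}$$

Thus large errors matter only if, together, they carry a fixed share of the squared norm of some direction in the design.

#### 2.2.2 Nonasymptotic Results

The first bound allows the magnitudes of the errors to depend arbitrarily on one another and on $X$.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Suppose that Assumption 1 holds, $h\le10^{-4}$, $\mu\ne0$ and $L\ge1$. Whenever*

$$\|\mu\|^2\ge C_0\Big\{\Big(L\sum_{j=1}^r\sigma_j^4\Big)^{1/2}+L\sigma_1^2+L\|\mu\|_\infty^2+\|\mu-P\mu\|^2\Big\}, \tag{4}$$

*we have $\mathbb E(1-\psi_\alpha\mid X,|\varepsilon|)\le14e^{-L}/\alpha$.*

*Remarks.* The first two terms in (4) are the usual deviation terms for the squared norm of a Gaussian vector with standard deviations $\sigma_1,\dots,\sigma_r$. For the default $U$, the last term is zero and $\|\mu\|_\infty^2\le h\|\mu\|^2$. ■

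To obtain an explicit radius, we use a weak tail condition.

**Assumption 2.** Given $X$, the errors are independent. For some $\sigma>0$ and $\gamma\in[0,1]$,

$$\mathbb P(|\varepsilon_i|>\sigma t\mid X)\le t^{-\gamma}/100\qquad\text{for all }i\text{ and all }t\ge1.$$

For $\gamma=0$, this only says that $\sigma$ bounds the 99th percentiles of the $|\varepsilon_i|$. Every i.i.d. error law therefore satisfies it. By Markov's inequality, a bounded moment of order $\gamma\in(0,1]$ gives the assumption with that $\gamma$. Our main result is the following.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $L\ge1$, and*

$$h\le \frac cL,\qquad h\le c\max\Big\{\gamma,\frac1{\log(2r)}\Big\}. \tag{5}$$

*Then $\mathbb E_X(1-\psi_\alpha)\le15e^{-L}/\alpha$ whenever*

$$\|\mu\|^2\ge C\Big\{\sigma^2\big(\sqrt{rL}+L\big)+L\|\mu-P\mu\|^2\Big\}. \tag{6}$$

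*Remarks.* (a) Procedure 1 does not use $\sigma$, $\gamma$ or $L$. For the default $U$, the design enters the conditions only through its rank and its maximum leverage.

(b) The theorem does not involve $p$. For $p>n$, one may take $U$ to consist of the $r$ leading left singular vectors of $X$. Then $\|\mu-P\mu\|$ is at most $\|\beta\|$ times the next singular value. Some such restriction on the signal is unavoidable. If $X$ has rank $n$, a mean vector with arbitrarily large entries and independent random signs makes $y$ sign symmetric. No test valid under Assumption 1 then has minimum power above $\alpha$. ■

#### 2.2.3 Asymptotic Results

From now on $U$ is the default. In asymptotic statements, $\alpha,\sigma$ and $\gamma$ are fixed. Following Guo and Toulis (2023), a test has *detection radius* $\rho_n$ in a given norm if its Type II error vanishes uniformly over signals of norm at least $\rho_n'$, whenever $\rho_n'/\rho_n\to\infty$.

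**Fixed design.** Theorem 3 has the following consequence.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\gamma>0$ and $h\to0$, or that $\gamma=0$ and $h\log(2r)\to0$. Then $\psi_\alpha$ has detection radius $\sigma r^{1/4}$ in $\|X\beta\|$.*

**Random design.** Here we require only that the covariates are not concentrated near a hyperplane through the origin.

**Assumption 3 (Small ball).** The rows $X_i^\top$ are independent. For constants $b>0$ and $\nu\in(0,1)$, we have $\mathbb P(|X_i^\top\theta|\ge b)\ge\nu$ for all $i$ and all unit vectors $\theta$.

Heavy-tailed covariates can have leverage close to one, so we first reweight the rows. Put $h_0=4p/(\nu n)$. Lemma 7 provides a diagonal matrix $W=W(X)$ with entries in $[0,1]$, at most $\nu n/4$ of them different from one, such that $WX$ has maximum leverage at most $h_0$. Let $\psi_\alpha^W$ be Procedure 1 applied to $(Wy,WX)$, with no rejection if $WX=0$. It remains valid under Assumption 1.

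**Theorem 4.** *Let Assumptions 1–3 hold and $L\ge1$. Suppose that (5) holds with $(h_0,p)$ in place of $(h,r)$. Then*

$$\|\beta\|^2\ge\frac{4C\sigma^2(\sqrt{pL}+L)}{\nu b^2n}\quad\Longrightarrow\quad\mathbb E(1-\psi^W_\alpha)\le\frac{15e^{-L}}\alpha+e^{-\nu n/8}.$$

*In particular, $\psi_\alpha^W$ has detection radius $\sqrt{p^{1/2}/n}$ in $\|\beta\|$ if $\gamma>0$ and $p=o(n)$, or if $\gamma=0$ and $p\log(2p)=o(n)$.*

**Example 1 (Cauchy design and errors).** Let all $X_{ij}$ and $\varepsilon_i$ be independent standard Cauchy variables. Then $X_i^\top\theta$ is Cauchy with scale $\|\theta\|_1\ge1$, so we may take $b=1$ and $\nu=1/2$. Assumption 2 holds with $\sigma=64$ and $\gamma=1$. The radius $\sqrt{p^{1/2}/n}$ is attained for all $p=o(n)$.

**Example 2 (Gaussian design and dependent errors).** Let $X_{ij}$ be i.i.d. $\mathcal N(0,1)$, with $p\le10^{-5}n$. Let $\varepsilon$ be sign symmetric and independent of $X$. Suppose that, with probability tending to one, at most $n/90$ of the $|\varepsilon_i|$ exceed $\sigma$. Then $\psi_\alpha$ has detection radius $\sqrt{p^{1/2}/n}$ in $\|\beta\|$; see Appendix B.1.

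#### 2.2.4 Minimax Optimality

For a standard Gaussian design with $p<n$ and independent Gaussian errors, the minimax sum of the two error probabilities tends to one at any radius $o(\sqrt{p^{1/2}/n})$ (Ingster et al., 2010, Theorem 4.1). After rescaling, this model satisfies Assumptions 1–3. Hence the radius in Theorem 4 is minimax optimal over that class.

For a fixed design, define

$$\mathcal R_X(\rho)=\sup_F\,\inf_\psi\Big\{\mathbb E_{0,F}\,\psi+\sup_{\|X\beta\|\ge\rho}\mathbb E_{\beta,F}(1-\psi)\Big\}.$$

Here the errors are i.i.d. from $F$, and $F$ ranges over the symmetric laws that satisfy Assumption 2. The infimum is over all tests, including those that know $F$.

**Theorem 5 (Minimax optimality).**

*(a) Let $X$ be any design of rank $r\ge1$. Put $x=9\rho^2/\sigma^2$ and $\phi=\min\{x^2/(2r),x\}$. Then*

$$\mathcal R_X(\rho)\ge\max\Big\{1-\tfrac12\sqrt{e^\phi-1},\ \tfrac12e^{-\phi}\Big\}.$$

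*(b) Let $X$ be the one-way layout with $r\ge2$ groups of equal size $1/h$, where $h\ge16/\log r$. Then $\mathcal R_X(\rho)\ge1-\frac12r^{-1/6}$ for $\rho=\sigma r^{h/(3\gamma)}$ if $\gamma>0$, and for every $\rho>0$ if $\gamma=0$.*

*Remarks.* (a) By part (a), $\mathcal R_X(\rho)\to1$ when $\rho=o(\sigma r^{1/4})$. Thus Corollary 1 is optimal for every sequence of designs that it covers. Moreover, a total error of at most $e^{-L}/2$ forces $\phi\geq L$, and hence $\rho^2\ge\sigma^2(\sqrt{rL}+L)/18$. Theorem 3, applied with $\alpha=e^{-L}$ and with $2L$ in place of $L$, matches this up to constants.

(b) Part (b) shows that the second condition in (5) is sharp up to a constant. If $h\ge\max\{\gamma,16/\log r\}$, the radius can be at least $\sigma r^{1/3}$, and for $\gamma=0$ it can be infinite.

(c) A condition like the first in (5) is also needed. In the one-way layout, let $\varepsilon=0$ and let $\mu$ be supported on one group. The law of $G\mu$, with $G\sim\mathrm{Unif}(\mathcal G)$, belongs to the null and gives mass $2^{-1/h}$ to $\mu$. Any test valid under Assumption 1 therefore has power at most $2^{1/h}\alpha$, however large $\mu$ is. ■

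## 3 Concluding Remarks

Under sign symmetry and small leverage, exact validity and the absence of moments together cost only a constant factor in the detection radius. Our constants are conservative, and we have not evaluated the procedure numerically. Three questions remain. First, we do not know whether the 99th percentile in Assumption 2 can be replaced by the median. Second, the leverage threshold is sharp over the class of designs, but particular designs can do better, as Example 2 shows. Third, Theorem 4 does not cover random designs with $p\ge n$.

# Appendix

## A Proofs of Theorems 1–3

### A.1 Notation and Preliminaries

We condition on $X$ throughout this section. Under Assumption 1, we may write $\varepsilon_i=\xi_i|\varepsilon_i|$, where the $\xi_i$ are i.i.d. uniform signs independent of $|\varepsilon|$.

The number $d(S)$ counts the eigenvalues of $\sum_{i\in S}u_iu_i^\top$ that are at least $1/64$. By interlacing,

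$$d(S)\le d(S\cup S')\le d(S)+|S'|. \tag{7}$$

The next two lemmas are proved in Appendix C.

**Lemma 2.** *Fix $\mu\in\mathbb R$ and $a\ge0$. Let $y=\mu+\xi a$ for a uniform sign $\xi$, and let $N\sim\mathrm{Unif}(0,\pi)$ be independent of $\xi$. Put $\tau=e^{2N}|y|$. Then $m=\mathbb E(y\sin N\mid\tau)$ satisfies $\mathbb Em=2\mu/\pi$ and, almost surely, $|m|\le\sqrt5\,|\mu|$.*

**Lemma 3.** *If $S$ contains each $i$ independently with probability at most $\eta\in(0,1/100]$, then $\mathbb E\,d(S)\le r(64\eta)^{1/(400h)}$.*

### A.2 Main Proofs

**Proof of Theorem 1.** Condition on $|y|$ and $(N_i)$. Then $Z$ is fixed. Under $H_0$, we have $\tilde y=G_0|\tilde y|$ with $G_0\sim\mathrm{Unif}(\mathcal G)$. The matrices $G_0,G_1G_0,\dots,G_RG_0$ are i.i.d., so the $R+1$ statistics are exchangeable. Since the $p$-value counts ties, at most $\alpha(R+1)$ of them would lead to rejection if treated as the observed statistic. ∎

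**Proof of Theorem 2.** Condition on $|\varepsilon|$, and let $G\sim\mathrm{Unif}(\mathcal G)$ be independent of everything else. Let $A$ be $ZZ^\top$ with its diagonal set to zero. Put $D=\operatorname{diag}(\tau_i)$ and $m_i=\mathbb E(\tilde y_i\mid\tau_i)$.

The pairs $(\tau_i,\tilde y_i)$ are independent, and $|\tilde y_i|\le\tau_i$. We can therefore write

$$\tilde y=m+D\zeta,\qquad G\tilde y=D\zeta',$$

setting $\zeta_i=\zeta_i'=0$ when $\tau_i=0$. Given $\tau$, each of $\zeta$ and $\zeta'$ has independent, centered coordinates bounded by 2, while $A$, $D$ and $m$ are fixed. The diagonal terms of the two squared statistics cancel, so

$$\|Z^\top\tilde y\|^2-\|Z^\top G\tilde y\|^2=m^\top Am+2\zeta^\top DAm+\zeta^\top DAD\zeta-\zeta'^\top DAD\zeta'. \tag{8}$$

*Analyzing the singular values of $DZ$.* Denote them by $s_1\ge\dots\ge s_r$, and put $K=\frac94e^{2\pi}$. For $t>0$, the set $S=\{i:\tau_i>8t/9\}$ is an initial segment of the ordering. By (2), the rows of $DZ$ in $S$ have rank at most $d(S)$. The remaining rows form a matrix of norm at most $t$, because $\|Z\|\le9/8$. Hence at most $d(S)$ singular values exceed $t$.

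Every $i\in S$ satisfies $\max\{|\varepsilon_i|,|\mu_i|\}>t/K$. By (3) and (7),

$$\#\{j:s_j>t\}\le\#\{j:\sigma_j>t/K\}+\#\{i:|\mu_i|>t/K\}.$$

This gives $s_1\le K\max\{\sigma_1,\|\mu\|_\infty\}$. Multiplying by $4t^3$ and integrating over $t>0$ also gives

$$\sum_js_j^4\le K^4\Big(\sum_j\sigma_j^4+\|\mu\|_\infty^2\|\mu\|^2\Big).$$

Take $C_0\ge1$. For every realization of $\tau$, condition (4) now implies

$$\Delta:=\Big(L\sum_js_j^4\Big)^{1/2}+Ls_1^2\le2K^2C_0^{-1/2}\|\mu\|^2. \tag{9}$$

*Analyzing $m^\top Am$.* By (4), $\|P\mu\|\ge(1-C_0^{-1/2})\|\mu\|$. Let $v=P\mu/\|P\mu\|$. By Lemma 2, the $m_i$ are independent, with $\mathbb Em_i=2\mu_i/\pi$ and $|m_i|\le\sqrt5|\mu_i|$. Hoeffding's inequality shows that, with probability at least $1-e^{-L}$,

$$\|U^\top m\|\ge v^\top m\ge\frac2\pi\|P\mu\|-\sqrt{10L}\,\|\mu\|_\infty\ge0.62\|\mu\|.$$

The last step holds for large $C_0$, by (4) and $2/\pi>0.636$. On this event,

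$$\|Z^\top m\|\ge(0.62-\sqrt5/8)\|\mu\|\ge0.34\|\mu\|.$$

Each row $z_i^\top$ of $Z$ has norm at most $\sqrt h+1/8\le0.135$. Therefore

$$m^\top Am=\|Z^\top m\|^2-\sum_i\|z_i\|^2m_i^2\ge(0.34^2-5\cdot0.135^2)\|\mu\|^2\ge\frac{\|\mu\|^2}{50}. \tag{10}$$

*Analyzing the remaining terms.* Deleting the diagonal of a matrix does not increase its Frobenius norm and at most doubles its spectral norm. Applying this to $DZZ^\top D$ and $DZZ^\top$ gives

$$\|DAD\|_F\le\Big(\sum_js_j^4\Big)^{1/2},\qquad\|DAD\|\le2s_1^2,\qquad\|DAm\|\le\tfrac94\sqrt5\,s_1\|\mu\|.$$

Apply Lemma 4 conditionally on $\tau$. With probability at least $1-6e^{-L}$, the last three terms of (8) have total absolute value at most $C_1(\sqrt\Delta\,\|\mu\|+\Delta)$, where $C_1$ is universal.

*Deriving the final result.* By (9) and (10), a sufficiently large universal $C_0$ makes (8) strictly positive with probability at least $1-7e^{-L}$. The sum of indicators in the $p$-value therefore has expectation at most $7Re^{-L}$. If the test does not reject, that sum is at least $\lfloor\alpha(R+1)\rfloor\ge\alpha(R+1)/2$. Markov's inequality gives the bound $14e^{-L}/\alpha$. ∎

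**Proof of Theorem 3.** Take $c=\min\{10^{-4},1/(4C_0)\}$ and $C=6C_0$. Put $M=1/(400h)$. By (5), $h\le10^{-4}$ and $M\ge25L$. Since $0.64<e^{-0.4}$, Lemma 3 and (3) give

$$\mathbb E\,\#\{j:\sigma_j>\sigma t\}\le r\,e^{-0.4M}\,t^{-\gamma M},\qquad t\ge1. \tag{11}$$

We claim that, with probability at least $1-e^{-L}$,

$$\Big(L\sum_j\sigma_j^4\Big)^{1/2}+L\sigma_1^2\le3\sigma^2(\sqrt{rL}+L). \tag{12}$$

*The case $h\le c/\log(2r)$.* Here $0.4M\ge5\log(2r)+5L$. Taking $t=1$ in (11) gives $\mathbb P(\sigma_1>\sigma)\le e^{-L}$, which proves (12).

*The case $h\le c\gamma$.* Here $\gamma M\ge25$. Put $V=\sum_j(\sigma_j^4-\sigma^4)_+$. By (11),

$$\mathbb EV\le\sigma^4re^{-0.4M}\int_1^\infty4t^{3-\gamma M}\,dt\le\sigma^4re^{-2L}.$$

By Markov's inequality, $V\le\sigma^4re^{-L}\le\sigma^4r/L$ with probability at least $1-e^{-L}$. On this event, $\sum_j\sigma_j^4\le2\sigma^4r$ and $\sigma_1^2\le\sigma^2(1+\sqrt{r/L})$. This proves (12).

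*Deriving the final result.* We have $\|\mu\|_\infty\le\sqrt h\|\mu\|+\|\mu-P\mu\|$. On the event (12), the right side of (4) is thus at most

$$C_0\Big\{3\sigma^2(\sqrt{rL}+L)+3L\|\mu-P\mu\|^2+2hL\|\mu\|^2\Big\}\le C_0\Big(\frac3C+2c\Big)\|\mu\|^2\le\|\mu\|^2.$$

That event depends only on $|\varepsilon|$. Theorem 2 now bounds the Type II error by $14e^{-L}/\alpha+e^{-L}\le15e^{-L}/\alpha$. ∎

## B Asymptotic Power Results

### B.1 Proofs of Corollary 1, Theorem 4 and Example 2

**Proof of Corollary 1.** Suppose that $\rho_n'/(\sigma r^{1/4})\to\infty$. Choose $L\to\infty$ so slowly that $hL\to0$ and $\sigma^2L\sqrt r=o(\rho_n'^2)$. Since $\sqrt{rL}+L\le2L\sqrt r$, Theorem 3 applies for all large $n$. ∎

**Proof of Theorem 4.** By the Chernoff bound, with probability at least $1-e^{-\nu n/8}$, at least $\nu n/2$ rows satisfy $|X_i^\top\beta|\ge b\|\beta\|$. At least $\nu n/4$ of these have weight one. On this event,

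$$\|WX\beta\|^2\ge\nu b^2n\|\beta\|^2/4.$$

Given $X$, the errors $W\varepsilon$ satisfy Assumptions 1 and 2. The design $WX$ has rank at most $p$ and maximum leverage at most $h_0$. Theorem 3 gives the stated bound. The radius follows by letting $L\to\infty$ slowly, as above. ∎

**Proof of Example 2.** Let $S=\{i:|\varepsilon_i|>\sigma\}$, which is independent of $X$. Apply Lemma 6 with $t=\sqrt n/1000$ to $X$, to $X_S$ and to each row. With probability tending to one, the smallest singular value of $X$ is at least $0.99\sqrt n$, while $\|X_S\|\le0.11\sqrt n$ and $\max_i\|X_i\|\le0.005\sqrt n$.

On this event, $h\le10^{-4}$ and $\|U_S\|\le1/9$, so $\sigma_1\le\sigma$. Also, $\|\mu\|^2\ge0.98n\|\beta\|^2$. For each $\beta$, we have $\|\mu\|_\infty^2\le4\|\beta\|^2\log n$ with probability at least $1-2/n$. Apply Theorem 2 with $L\to\infty$ sufficiently slowly. ∎

### B.2 Minimax Optimality

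**Proof of Theorem 5.** Let $\Lambda$ be the likelihood ratio of a mixture of alternatives against the null. Standard bounds (Tsybakov, 2009, Section 2.4) show that the total error of every test is at least

$$\mathbb E_0\min(1,\Lambda)\ge\max\Big\{1-\tfrac12\sqrt{\mathbb E_0\Lambda^2-1},\ \frac1{2\,\mathbb E_0\Lambda^2}\Big\}. \tag{13}$$

*Part (a).* We use the classical argument, as in Baraud (2002). The law $F=\mathcal N(0,\sigma^2/9)$ satisfies Assumption 2 for every $\gamma\in[0,1]$. Take $\mu=\rho\,r^{-1/2}U\omega$, where $\omega$ is uniform on $\{-1,1\}^r$. Then $\|\mu\|=\rho$. For an independent copy $\mu'$,

$$\mathbb E_0\Lambda^2=\mathbb E\exp(9\mu^\top\mu'/\sigma^2)=\cosh(x/r)^r\le e^\phi.$$

Now apply (13).

*Part (b).* Write $k=1/h$. For $T\ge1$, put $\lambda=T^{-\gamma}/200$. Let $F$ give mass $\frac{1-\lambda}{1+\lambda}\lambda^{|j|}$ to $j\sigma T$ for each $j\in\mathbb Z$. For $t\ge1$ and $j=\lfloor t/T\rfloor+1$,

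$$\mathbb P(|\varepsilon_i|>\sigma t)\le2\lambda^j\le\frac{T^{-\gamma}}{100j}\le\frac{(jT)^{-\gamma}}{100}\le\frac{t^{-\gamma}}{100}.$$

Thus $F$ satisfies Assumption 2.

Choose one group uniformly at random and give it mean $\sigma T$, so that $\|\mu\|\ge\sigma T$. Then $\Lambda$ is the average of the $r$ groupwise likelihood ratios. Under the null, these are independent, have mean one, and are bounded by $\lambda^{-k}$. Hence

$$\mathbb E_0\Lambda^2-1\le(200T^\gamma)^k/r.$$

Since $k\le(\log r)/16$, we have $200^k\le r^{1/3}$. Take $T=r^{h/(3\gamma)}$ if $\gamma>0$, and $T=\max\{1,\rho/\sigma\}$ if $\gamma=0$. In both cases $\mathbb E_0\Lambda^2-1\le r^{-1/3}$, and (13) gives the claim. ∎

## C Supporting Proofs

### C.1 Proof of Lemma 1

Relabel the observations so that $S_k=\{1,\dots,k\}$, and put $d_k=d(S_k)$. The quadratic form

$$q_k(v)=\frac{\|v\|^2}{64}-\sum_{i\le k}(u_i^\top v)^2$$

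has exactly $r-d_k$ positive eigenvalues.

For $k=n,n-1,\dots,0$, we construct a subspace $\mathcal V_k\subset\mathbb R^r$ of dimension $r-d_k$ on which $q_k$ is positive definite. We also construct a linear map $E_k:\mathcal V_k\to\mathbb R^n$ such that, for $v\in\mathcal V_k$,

$$(E_kv)_i=u_i^\top v\quad(i\le k),\qquad\sum_{i>k}(E_kv)_i^2\le q_k(v). \tag{14}$$

Each $\mathcal V_{k-1}$ will contain $\mathcal V_k$, and $E_{k-1}$ will extend $E_k$. Since $d_n=r$, we start from $\mathcal V_n=\{0\}$.

Suppose that $\mathcal V_k$ and $E_k$ are given. The form $q_{k-1}\ge q_k$ is positive definite on $\mathcal V_k$. Thus $\mathbb R^r$ is the direct sum of $\mathcal V_k$ and its $q_{k-1}$-orthogonal complement. By Sylvester's law of inertia, that complement contains a subspace $\mathcal H$ of dimension $d_k-d_{k-1}$ on which $q_{k-1}$ is positive definite.

Set $\mathcal V_{k-1}=\mathcal V_k\oplus\mathcal H$. It has the required dimension, and $q_{k-1}$ is positive definite on it. For $v\in\mathcal V_k$ and $w\in\mathcal H$, define

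$$E_{k-1}(v+w)=E_kv+(u_1^\top w,\dots,u_{k-1}^\top w,0,\dots,0)^\top.$$

The first property in (14) holds at $k-1$ by construction. The second holds because

$$\sum_{i\ge k}\big(E_{k-1}(v+w)\big)_i^2\le(u_k^\top v)^2+q_k(v)=q_{k-1}(v)\le q_{k-1}(v+w).$$

At the end, $\mathcal V_0=\mathbb R^r$ and $\|E_0\|\le1/8$. Put $Z=U-E_0$. Since $E_0$ extends $E_k$, the first $k$ rows of $Z$ vanish on $\mathcal V_k$. Their rank is therefore at most $d_k$. ∎

### C.2 Proof of Lemma 2

The mean is $\mathbb Em=\mu\,\mathbb E\sin N=2\mu/\pi$. On $\{\tau=0\}$ we have $y=0$, and hence $m=0$. For $t>0$, define

$$I_t=\{x:e^{-2\pi}t<|x|<t\},\qquad\Phi_t(x)=x\sin\Big(\tfrac12\log\frac t{|x|}\Big)\quad(x\in I_t),$$

and put $\Phi_t=0$ outside $I_t$. The function $\Phi_t$ is odd and continuous. On $I_t$, its derivative has the form $\sin u-\frac12\cos u$. It is therefore Lipschitz with constant $\sqrt5/2$. On $\{\tau>0\}$, we have $y\sin N=\Phi_\tau(y)$.

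Given $y=x\ne0$, the variable $\tau$ has density $\mathbb I\{x\in I_t\}/(2\pi t)$. By Bayes' rule, given $\tau=t$, the sign $\xi$ is uniform over those signs for which $\mu+\xi a\in I_t$. Let $k\in\{1,2\}$ be their number. Since $\Phi_t$ vanishes outside $I_t$,

$$m=\frac{\Phi_t(\mu+a)+\Phi_t(\mu-a)}k=\frac{\Phi_t(a+\mu)-\Phi_t(a-\mu)}k.$$

The Lipschitz bound gives $|m|\le\sqrt5|\mu|$. ∎

### C.3 Proof of Lemma 3

Let $B=\sum_{i\in S}u_iu_i^\top$, so that $\mathbb EB\preceq\eta I$. Put $x=-\log(64\eta)\ge\log(25/16)$ and $\theta=x/h$. By Lemma 5,

$$\mathbb E\,d(S)\le e^{-\theta/64}\,\mathbb E\operatorname{tr}e^{\theta B}\le r\exp\Big\{-\frac{x-1+e^{-x}}{64h}\Big\}.$$

By convexity, $(x-1+e^{-x})/x$ is nondecreasing for $x>0$. At $x=\log(25/16)$ it exceeds $0.19$, which is greater than $64/400$. Thus $\mathbb E\,d(S)\le re^{-x/(400h)}$. ∎

## D Auxiliary Lemmas

The following results are from the literature.

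**Lemma 4** (Hoeffding's inequality and the Hanson–Wright inequality; Rudelson and Vershynin, 2013). *There is a universal constant $C'$ with the following property. Let $\zeta$ have independent, centered coordinates bounded by 2. Let $w$ be a fixed vector, let $B$ be a fixed matrix with zero diagonal, and let $L\ge1$. Each of the bounds*

$$|w^\top\zeta|\le C'\sqrt L\,\|w\|,\qquad|\zeta^\top B\zeta|\le C'\big(\sqrt L\,\|B\|_F+L\|B\|\big)$$

*holds with probability at least $1-2e^{-L}$.*

**Lemma 5** (Tropp, 2015, Lemmas 3.5.1 and 5.4.1). *Let $B$ be a sum of independent positive semidefinite matrices, each of norm at most $h$. For every $\theta>0$,*

$$\mathbb E\operatorname{tr}e^{\theta B}\le\operatorname{tr}\exp\Big\{\frac{e^{\theta h}-1}{h}\,\mathbb EB\Big\}.$$

**Lemma 6** (Davidson and Szarek, 2001, Theorem II.13). *Consider a $k\times p$ matrix with i.i.d. standard normal entries, and let $t>0$. Its norm exceeds $\sqrt k+\sqrt p+t$ with probability at most $e^{-t^2/2}$. If $k\ge p$, its smallest singular value is below $\sqrt k-\sqrt p-t$ with probability at most $e^{-t^2/2}$.*

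**Lemma 7** (Cohen et al., 2015, Lemma 1 and Theorem 2). *For every $X\in\mathbb R^{n\times p}$ and $h_0>0$, there is a diagonal matrix $W$ with $0\preceq W\preceq I$ such that all leverages of $WX$ are at most $h_0$, and at most $p/h_0$ diagonal entries of $W$ differ from one.*

In Theorem 4, we take $W$ to be the limit of Algorithm 1 of that paper, which is a measurable function of $X$.
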